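# Smoothness Matters Without Function Values: An NP-Hardness Threshold for Antiperiodic Stationarity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for an $\epsilon$-stationary point when the input contains a polynomial-time program for the exact gradient and no program for the objective. Objectives are antiperiodic, a symmetry that forces boundedness, and all parameters are written in binary. When values are also supplied, this problem is in PLS at every smoothness order. Without them, the order decides the complexity in every fixed dimension $d\ge2$. If only the gradient is promised to be Lipschitz, the problem is NP-hard under randomized reductions, and it reduces to no problem in TFNP unless the polynomial hierarchy collapses. If the Hessian is Lipschitz, or Hölder, with a declared constant, it does reduce to a problem in TFNP. At every fixed order it remains hard for each of PLS, PPA and PPP.

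## 1 Introduction

A point with $\|\nabla f(x)\|\le\epsilon$ can be recognized from the gradient alone, and gradient descent reaches one without evaluating $f$. The standard complexity classification of this task nevertheless relies on evaluating $f$. For bounded objectives in fixed dimension $d\ge2$, Hollender & Zampetakis (2025) prove PLS-completeness, with the objective serving as the potential of the local search. Anonymous (2026) shows that this classification holds at every fixed smoothness order. That paper also determines the deterministic query complexity of gradient-only algorithms, but its computational theorem keeps the value evaluator.

**Why remove the value evaluator?** A program for $\nabla f$ need not yield a program for $f$, since integration is #P-hard (Friedman, 1984). Values also let a solver refute a false input by exhibiting points where values and gradients disagree. Such refutations place the problem in TFNP, the class of search problems in which every input has a short, checkable solution. Without values, the local evidence against a claimed gradient is its curl.

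**Why antiperiodic objectives?** A bare promise that $f$ is bounded cannot be checked from a few gradients. It makes the problem hard even in one dimension, for a reason unrelated to smoothness (Remark 2.3). We therefore impose a symmetry that can be built into the evaluator and makes boundedness automatic. A stationary point then exists as soon as the given field is a gradient. We ask:

*Does the PLS classification survive when only the gradient is given, and does the smoothness order then affect the answer?*

### 1.1 Our Contributions

All results concern antiperiodic objectives in a fixed dimension $d\ge2$, with exact rational evaluators and binary parameters.

1. **A threshold between the first two smoothness orders.** Theorem 3.1 shows that the problem is NP-hard under randomized reductions for Lipschitz gradients, and reduces to TFNP for Lipschitz Hessians. More finely, a Hölder modulus of continuity for the Hessian gives the reduction to TFNP, while every fixed inverse power of a logarithm leaves the problem NP-hard.

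2. **Disguising a field as a gradient.** Proposition 3.4 converts any efficiently evaluable antiperiodic Lipschitz field into $2^n$ Lipschitz gradient fields. At each rational point, all but polynomially many of them equal the original field exactly. This is why no system of violation certificates makes the first-order problem total, unless the polynomial hierarchy collapses.

3. **Hardness beyond local search at every order.** Theorem 4.2 proves hardness for PLS, PPA and PPP at every fixed smoothness order. Thus the PLS-completeness theorem of Anonymous (2026) extends to gradient-only inputs at no order, unless PPA and PPP are contained in PLS.

| Domain / input | Order | Upper bound | Lower bound |
|---|---|---|---|
| $\mathbb R^d$, bounded; values and gradients | fixed $p\ge1$ | PLS | PLS-hard (Hollender & Zampetakis, 2025; Kontogiannis et al., 2024; Anonymous, 2026) |
| $[0,1]^2$; values and gradients | $p=1$ | CLS | CLS-hard (Fearnley et al., 2023) |
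| $[0,1]^2$; gradients only | $p=1$ | PPAD | PPAD-hard (arXiv:2612.45146) |
| $\mathbb R^d$, antiperiodic; gradients only (**ours**) | $p=1$ | NP search | NP-hard, randomized reductions |
| $\mathbb R^d$, antiperiodic; gradients only (**ours**) | fixed $p\ge2$ | TFNP | PLS-, PPA- and PPP-hard |

Table 1: Computational complexity for fixed $d\ge2$. The rows on the square concern KKT points.

### 1.2 Related work

**Optimization without values.** The closest work is the preprint *The True Complexity of Gradient Descent* (arXiv:2612.45146). It proves that finding a KKT point on the square is PPAD-complete when only a gradient circuit is given. On the square, Brouwer's theorem supplies a solution for every Lipschitz field, conservative or not, so no threshold like ours can occur. In our setting there are admissible fields without zeros, and existence rests on the field being a gradient. Chewi et al. (2023) and Zhou et al. (2026) study the query complexity of gradient-only algorithms.

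**Prescribed gradients and counting.** Alberti (1991) showed that a vector field agrees with the gradient of a $C^1$ function outside a set of small measure. Balogh (2003) constructed $C^{1,1}$ functions whose gradients agree with a nonconservative field on Cantor sets of nearly full dimension. Proposition 3.4 uses their cell-by-cell correction. We add gaps whose positions encode a secret and which avoid rationals with short encodings. Ko & Friedman (1982) related the efficient computation of a derivative to its modulus of continuity.

The counting strategies of Section 4 are a version of Thapen's (2024) search class for #P, which he shows contains PPA and PPP. Our reduction erases a count by repeating it, in the spirit of Bennett (1973). It follows Hollender & Zampetakis (2025) in carrying a computation along descending channels.

## 2 Preliminaries

We use Euclidean norms for vectors and operator norms for tensors, and write $[N]=\{1,\dots,N\}$. Constants and polynomial bounds may depend on the fixed integers $d,p$.

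Fix $p\ge2$. Let $\sigma$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\sigma'(t)$ proportional to $t^{p+1}(1-t)^{p+1}$ on $[0,1]$. Then $\sigma\in C^{p+1}$, $\sigma(1-t)=1-\sigma(t)$, and each piece of $\sigma$ is a rational polynomial. Results about first-order smoothness use the step with $p=2$.

**Definition 2.1** (Antiperiodicity)**.** A function or vector field $F$ on $\mathbb R^d$ is *antiperiodic* if $F(x+e_i)=F(x)$ for $i<d$ and $F(x+e_d)=-F(x)$.

If $\nabla f$ is antiperiodic, so is $f$ after adding a constant. Indeed, $f(x+e_d)+f(x)$ is constant and can be made zero. For $i<d$, the constant $f(x+e_i)-f(x)$ then changes sign under $x\mapsto x+e_d$, so it vanishes. Hence $f$ is bounded and attains its minimum.

As in Anonymous (2026), an *evaluator* is a clocked polynomial-time machine with exact rational output at rational points. We run it on $[0,1)^d$ and extend it by Definition 2.1, so its symmetry requires no promise.

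**Definition 2.2** (The problem $\mathsf{G\text{-}Stationary}_{d,p}$)**.** Fix $d,p\ge1$. The input is an evaluator for a field $g$ and positive rationals $\epsilon,Q$ in binary. It is promised that $g=\nabla f$ at rational points, for an antiperiodic $f\in C^p$ with
$$\|D^jf\|_\infty\le Q\quad(0\le j\le p),\qquad \operatorname{Lip}(D^pf)\le Q .$$
The output is a rational point $x$ with $\|g(x)\|\le\epsilon$.

Adding an evaluator for $f$ gives a special case of the problem that Anonymous (2026) places in PLS. For $d=1$, bisection solves the problem, since $g(1)=-g(0)$.

A *reduction* consists of polynomial-time maps on instances and solutions that are correct on promised instances. In Unique-SAT, one must find the satisfying assignment of a formula promised to have exactly one. Valiant & Vazirani (1986) give a randomized polynomial-time map on $n$-variable formulas with two properties. It creates no new satisfying assignment, and it sends a satisfiable formula to a uniquely satisfiable one with probability $\Omega(1/n)$. A problem to which Unique-SAT reduces is therefore NP-hard under randomized reductions, and a polynomial-time algorithm for it gives $\mathsf{NP}=\mathsf{RP}$.

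*Remark* 2.3 (The role of the symmetry). Let $w\in\{0,\dots,2^n-1\}$ be the unique solution of a formula. Extend $\sigma(2^nx-w)-x$ periodically from $[0,1]$, imitating the hidden bump of Chewi et al. (2023). Its derivative at $x\in[0,1)$ is computed by testing the single assignment $\lfloor2^nx\rfloor$, and it equals $-1$ away from $w$. Boundedness or periodicity alone thus encodes Unique-SAT at every order. Antiperiodicity excludes this device.

## 3 The smoothness threshold

**Theorem 3.1** (Gradient-only complexity)**.** *Fix $d\ge2$.*

*(a) Unique-SAT reduces to $\mathsf{G\text{-}Stationary}_{d,1}$. For every fixed $k\ge1$, this remains true under the additional promise that $f\in C^2$ and*
$$\|D^2f(x)-D^2f(y)\|\le Q\,\big(\log_2(1/\|x-y\|)\big)^{-k}\qquad(0<\|x-y\|\le1/2).\tag{1}$$

*(b) For every fixed $p\ge2$, $\mathsf{G\text{-}Stationary}_{d,p}$ reduces to a problem in TFNP. So does $\mathsf{G\text{-}Stationary}_{d,1}$ under the additional promise that $D^2f$ is $\alpha$-Hölder with constant $Q$, for any fixed $\alpha\in(0,1]$.*

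*(c) Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, the problem $\mathsf{G\text{-}Stationary}_{d,1}$ reduces to no problem in TFNP, and Unique-SAT does not reduce to $\mathsf{G\text{-}Stationary}_{d,p}$ for $p\ge2$.*

The inclusion in (c) would collapse the polynomial hierarchy (Yap, 1983).

*Remark* 3.2 (Declared bounds matter). The hard functions in (a) are $C^3$, but their third derivatives are bounded only doubly exponentially. What separates (a) from (b) is a bound of polynomial bit length on the regularity of the Hessian.

### 3.1 Upper bound: a discrete curl test

For a mesh $h$ and $i<d$, put
$$\operatorname{curl}_i g(x)=g_i(x+\tfrac h2e_d)-g_i(x-\tfrac h2e_d)-g_d(x+\tfrac h2e_i)+g_d(x-\tfrac h2e_i).$$

**Proposition 3.3** (Totality)**.** *Let $g$ be any antiperiodic field on the rational points, let $1/h$ be a positive integer, and let $\eta>0$. Some $x\in\frac h2\mathbb Z^d\cap[0,1)^d$ satisfies one of the following:*

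- *(S) $|g_i(x)|\le\eta$ for all $i$;*
- *(V1) $\|g(x+\frac h2e_i)-g(x)\|>\eta/2$ for some $i$;*
- *(V2) $|\operatorname{curl}_i g(x)|>\eta h$ for some $i<d$.*

The proof minimizes an exponentially long Riemann sum of $g$, which the verifier never has to compute. With a Hölder Hessian, a mesh of polynomial bit length rules out both violations. See Appendix A.1.

### 3.2 Lower bound: disguising a field as a gradient

**Proposition 3.4** (Disguise)**.** *Let $v$ be an antiperiodic, $\Lambda$-Lipschitz field on $\mathbb R^d$ with $\|v\|_\infty\le\Lambda$, given by an evaluator. For every $n\ge1$ there are antiperiodic $C^3$ functions $f_w$, $0\le w<2^n$, and lists $\mathcal L(z)\subseteq\{0,\dots,2^n-1\}$ for rational points $z$, with these properties.*

1. *With $Q_0=C_d\Lambda8^n$, we have $\|D^jf_w\|_\infty\le Q_0$ for $j\le2$, and $\|D^3f_w\|_\infty\le 2^{(n+1)2^n}Q_0$.*
2. *The list $\mathcal L(z)$, and the vector $\nabla f_w(z)$ for a given $w$, are computable exactly in time polynomial in $n$ and the lengths of $z$ and the evaluator.*
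3. *$\nabla f_w(z)=v(z)$ whenever $w\notin\mathcal L(z)$.*

*Proof sketch of Proposition 3.4.* Remove thin gaps from each coordinate axis, at scale after scale. On every remaining cell, add an affine function that brings the gradient closer to $v$, and cut it off inside the gaps. Different scales have their curvature in disjoint regions, so the Hessian stays bounded. The position of a gap spells out $w$. A point with a short encoding can lie only in coarse gaps, so its digits list every $w$ that could affect it. Appendix A.2 gives the proof. □

To obtain Theorem 3.1(a), we take $v$ without zeros and let $w$ be the unknown satisfying assignment. The evaluator searches $\mathcal L(z)$ for $w$ and returns $v(z)$ if the search fails. Appendix A.3 completes the argument.

## 4 Hardness at every smoothness order

Totality does not bring the problem back to PLS. We show that it captures every search problem whose solutions are guaranteed by a short counting argument.

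**Definition 4.1** (Counting strategy)**.** A *counting strategy* for a search problem computes from each instance, in polynomial time, a binary integer $N\ge1$ and a polynomially bounded integer $m\ge1$. For every $a\in\{0,\dots,N\}^m$ it specifies sets $A_1^a,\dots,A_m^a\subseteq[N]$, where $A_j^a$ depends only on $a_1,\dots,a_{j-1}$. The indicator $w_j^a(k)$ of $k\in A_j^a$ is computable in polynomial time.

For every $a$, a polynomial-time algorithm outputs either a solution or a *conflict*. A conflict is a vector $\lambda\in\mathbb Z^m$ and an explicit list $E\subseteq[N]$ such that $\theta^a(k)=\sum_j\lambda_jw_j^a(k)$ vanishes outside $E$, while
$$\langle\lambda,a\rangle\ne\sum_{k\in E}\theta^a(k).$$

The strategy asks for the sizes of sets and receives answers $a_j$, which may be false. A conflict shows that some answer was false.

**Theorem 4.2** (Hardness for counting arguments)**.** *For all fixed $d\ge2$ and $p\ge1$, every search problem with a counting strategy reduces to $\mathsf{G\text{-}Stationary}_{d,p}$. In particular, this problem is hard for PLS, PPA and PPP.*

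*Proof sketch of Theorem 4.2.* One coordinate represents time. Each tuple of claimed counts gets a groove, whose floor has height equal to the squared error of the claims. The height is a sum of exponentially many terms. We spread these terms along the banks of the groove and change only a few at a time, so the gradient is easy to evaluate.

The grooves slide sideways as the sets are counted and then recounted. At the end, every groove with a conflict has height at least one and can descend to height one. Only grooves that yield a solution may have to rise. A slight downward drift removes all other stationary points and makes the function periodic in time. Appendix B contains the proof. □

*Remark* 4.3 (Comparison with the value model). Membership in PLS at any order would imply $\mathsf{PPA}\cup\mathsf{PPP}\subseteq\mathsf{PLS}$. That inclusion fails relative to an oracle (Buresh-Oppenheim & Morioka, 2004).

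## 5 Conclusion

With function values, stationarity is a local search problem at every smoothness order. With gradients alone, antiperiodic stationarity in fixed dimension $d\ge2$ is NP-hard under randomized reductions at order one. From order two it reduces to TFNP and is hard for PLS, PPA and PPP. We have not identified a class for which it is complete at those orders. We also leave open NP-hardness at order one under deterministic reductions, and the Hessian moduli between the two regimes of Theorem 3.1.

# Appendix

## A Proofs of the smoothness threshold

### A.1 Totality

*Proof of Proposition 3.3.* All three conditions are invariant under integer translations. Suppose that (V1) and (V2) fail throughout $\frac h2\mathbb Z^d$. With $J=1/h$, define
$$\Psi(x)=-\frac h2\sum_{k=0}^{J-1}g_d\big(x+(k+\tfrac12)he_d\big),\qquad x\in h\mathbb Z^d .$$
We claim that
$$\big|\Psi(x+he_i)-\Psi(x)-h\,g_i(x+\tfrac h2e_i)\big|\le\eta h/2\qquad(1\le i\le d).\tag{2}$$

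For $i=d$, the difference telescopes, and antiperiodicity makes the left side zero. For $i<d$, put $c_k=x+\frac h2e_i+(k+\frac12)he_d$. Then
$$\Psi(x+he_i)-\Psi(x)=-\frac h2\sum_k\big[g_d(c_k+\tfrac h2e_i)-g_d(c_k-\tfrac h2e_i)\big].$$
Each bracket is within $\eta h$ of $g_i(c_k+\frac h2e_d)-g_i(c_k-\frac h2e_d)$. These terms telescope to $-2g_i(x+\frac h2e_i)$. The total error is at most $\frac h2J\eta h=\eta h/2$, proving (2).

The function $\Psi$ has period two in every coordinate, so it has a minimizer $x$. There, (2) gives
$$g_i(x+\tfrac h2e_i)\ge-\eta/2,\qquad g_i(x-\tfrac h2e_i)\le\eta/2.$$
The failure of (V1) now gives $|g_i(x)|\le\eta$. □

*Proof of Theorem 3.1(b).* The promise for $p\ge2$ implies the Hölder promise with $\alpha=1$. Set $\eta=\epsilon/d$ and $1/h=\lceil2Q/\eta\rceil^{\lceil1/\alpha\rceil}$. Then $h$ has polynomial bit length and $Qh\le Qh^\alpha\le\eta/2$. By Proposition 3.3, finding a point satisfying (S), (V1) or (V2) is a problem in TFNP.

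On a promised input, (V1) fails because $g$ is $Q$-Lipschitz. Each of the two central differences in $\operatorname{curl}_i g(x)$ is within $Qh^{1+\alpha}\le\eta h/2$ of $h\,\partial_i\partial_df(x)$. Hence (V2) fails too. Finally, (S) gives $\|g(x)\|\le\epsilon$. □

### A.2 The disguise

*Proof of Proposition 3.4.* Put $B=2^{n+1}$, $s_m=B^{-m}$ and $M=2^n$, and fix $w$.

**Gaps.** Call a rational *$m$-simple* if its reduced denominator $q$ satisfies $2q^2<B^{m-1}$. Distinct $m$-simple rationals are more than $2s_{m-1}$ apart.

For $1\le m\le M$, a *level-$m$ block* is an interval $[ks_{m-1},(k+1)s_{m-1}]$ with $k\in\mathbb Z$. Divide it into $B$ open slots of length $s_m$, numbered from zero. Its *gap* is slot $2w$, unless that slot contains an $m$-simple rational, in which case it is slot $2w+1$. A block contains at most one such rational. Therefore
$$\text{no level-}m\text{ gap contains an }m\text{-simple rational.}\tag{3}$$

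Let $Z_m$ be the complement in $\mathbb R$ of all gaps of levels at most $m$. Its components are closed intervals, possibly single points, with endpoints in $s_m\mathbb Z$. They are at least $s_m$ apart. Each has length less than $2s_{m-1}$, since it contains no whole block. The *anchor* of a component is its unique $m$-simple rational if it has one, and its left endpoint otherwise.

**The functions.** A *level-$m$ cell* is a product $C=I_1\times\dots\times I_d$ of components of $Z_m$. Let $c_C$ be the vector of their anchors. For $m\ge2$, the cell lies in a unique level-$(m-1)$ cell $C'$. Set
$$u_C=v(c_C)-v(c_{C'})\quad(m\ge2),\qquad u_C=v(c_C)\quad(m=1).$$
In both cases $\|u_C\|\le2\sqrt d\,\Lambda B^2s_m$. Define
$$\chi_C(z)=\prod_{i=1}^d\Big[1-\sigma\Big(\frac{4\operatorname{dist}(z_i,I_i)}{s_m}-1\Big)\Big],$$
$$\phi_m(z)=\sum_{C\text{ of level }m}\chi_C(z)\,\langle u_C,z-c_C\rangle,\qquad f_w=\sum_{m=1}^M\phi_m .$$

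The cutoff $\chi_C$ equals one within $\ell_\infty$-distance $s_m/4$ of $C$ and vanishes at distance at least $s_m/2$. Thus cutoffs of one level have supports with disjoint interiors. Cells and anchors are equivariant under integer translations. Hence $f_w$ is antiperiodic and $C^3$.

**Derivative bounds.** On the support of $\chi_C$ we have $\|z-c_C\|\le3\sqrt d\,Bs_m$ and $\|D^j\chi_C\|=O(s_m^{-j})$. Consequently,
$$\|D^j\phi_m\|_\infty=O(\Lambda B^3s_m^{2-j})\qquad(0\le j\le3).$$
Summing geometric series proves property 1 for $j=0,1,3$.

For $j=2$, the Hessian of $\phi_m$ vanishes outside
$$U_m=\{z:\ s_m/4<\operatorname{dist}_\infty(z,Z_m^d)<s_m/2\}.$$
If $m'>m$ and $z\in U_{m'}$, then $\operatorname{dist}_\infty(z,Z_m^d)<s_{m'}/2\le s_m/4$. So the sets $U_m$ are disjoint, and $\|D^2f_w\|_\infty=O(\Lambda B^3)$.

**The list.** For rational $z$, let $\mu=\mu(z)$ be the least $m$ for which all coordinates are $m$-simple. It is at most linear in the length of $z$. If $\mu>M$, let $\mathcal L(z)$ contain all $2^n<\mu$ indices. Otherwise let
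$$\mathcal L(z)=\Big\{\big\lfloor\tfrac12\big(\lfloor B^mz_i\rfloor\bmod B\big)\big\rfloor:\ 1\le m<\mu,\ i\in[d]\Big\}.$$
In either case the list is computable in polynomial time.

Suppose $w\notin\mathcal L(z)$, so that $\mu\le M$. No coordinate lies in a gap of level below $\mu$, by the definition of the list. None lies in a deeper gap, by (3). Hence $z\in Z_M^d$, and $z$ is the anchor of its level-$M$ cell. If $C_m$ denotes its level-$m$ cell, then
$$\nabla f_w(z)=\sum_{m=1}^Mu_{C_m}=v(c_{C_M})=v(z).$$
This proves property 3.

**Evaluation.** We first show that $\nabla\phi_m(z)=0$ for $2\mu<m\le M$. If $z\in Z_M^d$, its cells at levels $m-1$ and $m$ both have anchor $z$, so $u_{C_m}=0$. Otherwise, by (3), some coordinate lies in a gap of level $j<\mu$. Its denominator is less than $B^\mu$, so its distance from the ends of the gap exceeds $B^{-\mu-j}>s_m$. Then $\phi_m$ vanishes near $z$.

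It therefore suffices to sum at most $2\mu$ levels. The components of $Z_m$ near a given coordinate are determined by a constant number of blocks at each level up to $m$. Continued fractions find the simple rational in a block or component, if there is one, in polynomial time (Grötschel et al., 1988, Section 5.1). Given $w$, we can thus compute the relevant cell, its parent and their anchors. Two evaluations of $v$ and rational arithmetic then give $\nabla\phi_m(z)$. This proves property 2. □

### A.3 The reduction and its consequence

*Proof of Theorem 3.1(a).* Let $\tau$ have period two, with $\tau(t)=1-2|t|$ on $[-1,1]$. Put
$$v(z)=\tau(z_d)\,e_1+\tau(z_d-\tfrac12)\,e_d .$$
This field is antiperiodic, and Proposition 3.4 applies with $\Lambda=3$. Since $|\tau(t)|+|\tau(t-\frac12)|=1$, we have $\|v\|\ge1/\sqrt2$ everywhere.

Given a formula on $n$ variables, define an evaluator $g$ as follows. At $z$, test every assignment in $\mathcal L(z)$. If some $w$ satisfies the formula, return $\nabla f_w(z)$ for the first such $w$. Otherwise return $v(z)$. Set $\epsilon=1/2$ and $Q=\lceil Q_0\rceil$.

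Suppose that $w$ is the unique satisfying assignment. By property 3, $g=\nabla f_w$ at every rational point, so the promise holds. If $\|g(z)\|\le1/2$, then $g(z)\ne v(z)$. Hence $w\in\mathcal L(z)$, and testing the list finds it.

For (1), write $r=\|x-y\|$. Property 1 gives
$$\|D^2f_w(x)-D^2f_w(y)\|\le Q_0\min\{2,B^Mr\}.$$
If $r\ge B^{-2M}$, then $\log_2(1/r)\le2(n+1)2^n$. If $r<B^{-2M}$, then $B^Mr\le\sqrt r=O_k\big((\log_2(1/r))^{-k}\big)$. In both cases (1) holds after multiplying $Q$ by $2^{O_k(n)}$, which keeps its bit length polynomial. □

*Proof of Theorem 3.1(c).* By (a) and (b), failure of either assertion gives a reduction from Unique-SAT to a problem in TFNP. Apply this reduction to an arbitrary formula. Call a solution of the resulting instance a *certificate* if it does not decode to a satisfying assignment. Unsatisfiable formulas have certificates, by totality. Uniquely satisfiable formulas have none.

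By a union bound, for each input length there are polynomially many seeds for the Valiant–Vazirani map such that every satisfiable formula is made uniquely satisfiable by one of them. Take these seeds as advice. A formula is unsatisfiable exactly when all its images have certificates. Thus $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. □

## B Proof of hardness at every order

### B.1 Counting strategies for the classical classes

**Lemma B.1.** *The classes PLS, PPP and PPA each have a complete problem with a counting strategy.*

*Proof.* Write $\#A$ for the answer received about $A$. A strategy may use the following rules, since it can ask the relevant questions and output a conflict if a rule fails:
$$\#\emptyset=0,\qquad\#(A\sqcup A')=\#A+\#A',\qquad\#(A\sqcup E)=\#A+|E|,$$
where $E$ is an explicit list. We pad all runs to the same length by asking about the empty set.

These rules have three consequences.

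- We may assume $\#[N]=N$. Otherwise binary search finds $c$ with $\#[c-1]=c-1$ and $\#[c]\ne c$.
- If $\#A>0$, halving $[N]$ finds an element of $A$. If $\#A\ge2$, removing that element and repeating finds a second one.
- If $\#A=0$, any element $k\in A$ yields a conflict, because $\#(A\setminus\{k\})$ cannot be $-1$.

*PLS* (Johnson et al., 1988). Given $V,S:[N]\to[N]$, we seek $k$ with $V(S(k))\ge V(k)$. Let $A_c=\{k:V(k)\le c\}$. Binary search finds $c$ with $\#A_{c-1}=0<\#A_c$. Find $k\in A_c$. Either $k$ is a solution, or $S(k)\in A_{c-1}$ gives a conflict.

*PPP* (Papadimitriou, 1994). Given $C:[N]\to[N]$, we seek a preimage of $1$ or a collision. If $\#C^{-1}(1)>0$, find a preimage. Otherwise $\#C^{-1}(I)>|I|$ for $I=\{2,\dots,N\}$. Halve $I$ while preserving this inequality. When $I$ is a singleton, find two preimages.

*PPA* (Beame et al., 1998). Given an involution $\pi$ of $[N]$ with $N$ odd, we seek a fixed point. Inconsistently matched points are treated as fixed. Let $A_c=\{k:\max(k,\pi(k))\le c\}$. Binary search finds $c$ with $\#A_{c-1}$ even and $\#A_c$ odd. The set $A_c\setminus A_{c-1}$ is empty or equals $\{c,\pi(c)\}$. Its size must be odd, so $\pi(c)=c$. □

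### B.2 Counting and recounting

Fix an instance and its counting strategy. A *state* is a pair $z=(a,b)\in\Omega=\{0,\dots,N\}^{2m}$. There are $R=(m+1)N$ rounds, labelled by $(i,k)\in[m+1]\times[N]$ in lexicographic order. Round $r$ applies a map $\pi_r$:

- In round $(i,k)$ with $i\le m$, it adds $w_i^a(k)$ to $a_i$.
- In round $(m+1,k)$, it adds $w_j^a(k)$ to $b_j$ for every $j$.

Each increment depends only on earlier coordinates. Hence $\pi_r:\Omega\to\{0,\dots,N+1\}^{2m}$ is strictly increasing in lexicographic order.

Define the set $\Sigma_r\subseteq\Omega$ of *live* states after round $r$, starting from $\Sigma_0=\{0\}$.

- After round $(i,k)$ with $i\le m$, require $b=0$, $a_i\le k$, and $a_j=0$ for $j>i$.
- After round $(m+1,k)$, require $b_j\le k$ for all $j$. If $a$ yields a conflict $(\lambda,E)$, also require $\langle\lambda,b\rangle=\sum_{k'\in E,\,k'\le k}\theta^a(k')$.

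Membership is decidable in polynomial time. We have $\pi_r(\Sigma_{r-1})\subseteq\Sigma_r$, using that $\theta^a$ vanishes outside $E$. If $(a,b)\in\Sigma_R$ and $a$ yields a conflict, then $\langle\lambda,b\rangle\ne\langle\lambda,a\rangle$, so $b\ne a$.

Put $K=m(N+1)^2+1$ and $P=KN^2$. A *ledger* is a vector of $K$ integers of absolute value at most $P$, and its *total* is their sum. One entry is spare, and the others are indexed by $[m]\times\{0,\dots,N\}^2$. Let $\delta$ be the ledger with spare entry one and all other entries zero. A *move* changes at most $2m$ entries and does not increase the total.

For $z\in\Sigma_r$ and $j\in[m]$, define $\xi_j\in\mathbb Z^{\{0,\dots,N\}}$ as follows. Set $\xi_j(0)=b_j-a_j$. For $k\ge1$, set $\xi_j(k)=w_j^a(k)$ if round $(j,k)$ has occurred and round $(m+1,k)$ has not. Otherwise set $\xi_j(k)=0$. The ledger $D_r(z)$ has entries $\xi_j(k)\xi_j(k')$ and spare entry zero. In particular, $D_0(0)=0$.

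**Lemma B.2.**

1. *For $z\in\Sigma_{r-1}$, a sequence of $2N+2$ moves turns $D_{r-1}(z)$ into $D_r(\pi_rz)$.*
2. *For $z\in\Sigma_r$, a sequence of $K$ moves turns $P\delta$ into $D_r(z)$.*
3. *For $(a,b)\in\Sigma_R$, the ledger $D_R(a,b)$ has at most $m$ nonzero entries. Its total is at least one unless $a$ yields a solution.*

*Each entry of each intermediate ledger, and the positions changed by each move, are computable in polynomial time.*

*Proof.* In round $(i,k)$, each $\xi_j$ changes only in coordinates $0$ and $k$, and its sum is preserved. For $i\le m$, this uses that $w_j^a$ is independent of $a_i$ when $j\le i$, and that $\xi_j=0$ when $j>i$.

Let $\xi_j'$ be the new vector. For all $j$ simultaneously, change $\xi_j\otimes\xi_j$ to $\xi_j'\otimes\xi_j$ one column at a time. Then change it to $\xi'_j\otimes\xi'_j$ one row at a time. Each operation affects two entries per $j$ and preserves their sum. This proves 1.

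For 2, write the $K-1$ ordinary entries one at a time, lowering the spare entry by $N^2$ each time. Then lower the spare entry once more. Each written entry has absolute value at most $N^2$, so these are moves.

For 3, only the entries $(j,0,0)$ can be nonzero, and their total is $\|a-b\|^2$. All the ledgers above are given by explicit formulas. □

### B.3 Grooves and profiles

We may assume $p\ge2$, since the instances below also satisfy the promises of lower orders. Let $\bar\sigma$ be an integer bound on $\sigma'$. Put
$$\beta(y)=1-\sigma\big((|y|-1)/3\big),\qquad c_1=\sigma'(1/3)/3,\qquad c_2=\sigma(1/3).$$
Then $\beta\ge c_2$ for $|y|\le3$, and $1-\beta\ge c_2$ for $|y|\ge2$. On the *banks* $2\le|y|\le3$ we have $|\beta'|\ge c_1$.

Let $H$ be the least integer with $c_1H\ge\bar\sigma KP+2$ and $c_2H\ge P$. Number the entries of a ledger $D$ from $1$ to $K$, and define its *groove*
$$\psi_D(y)=-H\beta(y)+\sum_{k=1}^KD(k)\,\sigma\big(K(3-|y|)-k+1\big).$$
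The groove is supported in $[-4,4]$. The sum equals the total of $D$ for $|y|\le2$ and vanishes for $|y|\ge3$. At each point, at most one of its terms has nonzero derivative. Hence
$$\operatorname{sign}(y)\,\psi_D'(y)\ge2\quad\text{on the banks}.\tag{4}$$

Let $y_z$ be eight times the integer whose base-$(N+2)$ digits are $z$, and put $Y=8(N+2)^{2m}$. Assigning ledgers $D(z)$ to a set of states gives the *profile*
$$H+\sum_z\psi_{D(z)}(y-y_z).$$
Its grooves have disjoint interiors and lie in $[-4,Y-4]$.

We define profiles $u_0,\dots,u_X$. The first is $u_0=H(1-\beta)$, which represents state $0$ with the zero ledger. Each round $r$ contributes the following steps.

- *Slide* (one step): move each groove from $y_z$ to $y_{\pi_rz}$, keeping its ledger.
- *Update* ($2N+2$ steps): apply Lemma B.2(1) in all grooves.
- *Dig* (one step): add a groove with ledger $P\delta$ for each state in $\Sigma_r\setminus\pi_r(\Sigma_{r-1})$.
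- *Load* ($K$ steps): apply Lemma B.2(2) in the new grooves.

Three final steps follow.

- *Level*: replace every ledger by $\delta$.
- *Flatten*: pass to the constant profile $1$.
- *Reset*: pass to $u_X=1+u_0$.

Thus $X=R(2N+K+4)+3$.

For $x\in[t,t+1]$ in a step other than a slide, set
$$u(x,y)=u_t(y)+\sigma(x-t)\big(u_{t+1}(y)-u_t(y)\big).$$
During a slide, place the groove of $z$ at $y_z+\sigma(x-t)(y_{\pi_rz}-y_z)$. Since $\pi_r$ is increasing, the centers stay at least eight apart.

**Lemma B.3.** *In an update, dig, load, level or flatten step, every $y$ satisfies at least one of the following:*

1. *$u_{t+1}(y)\le u_t(y)$;*
2. *$y$ lies on a bank of a groove present in both profiles;*
3. *the step is the level step, and $|y-y_{(a,b)}|\le2$ for a live state whose $a$ yields a solution.*

*Proof.* Changing a ledger has no effect at distance at least three from its center. Within distance two, it changes the profile by the change in the total. This handles update and load steps and, by Lemma B.2(3), the level step.

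For digging, $\psi_{P\delta}\le0$ because $H\beta\ge P$ on $[-3,3]$. Before flattening, the profile is at least one everywhere. Indeed, within distance two of a center the total contributes one. Elsewhere the profile is at least $c_2H\ge1$. □

### B.4 The objective

Put $\nu=1/(2\bar\sigma XY)$ and $\chi(y)=1-\sigma(|y|-Y)$. Let $\kappa$ be the even function with
$$\kappa'(y)=\nu\big(2\sigma((y+1)/2)-1\big),\qquad\kappa(Y+2)=0 .$$
Then $|\kappa'|\le\nu$, and $\kappa'(y)=\nu\operatorname{sign}(y)$ for $|y|\ge1$. For $0\le x\le X$ and $|y|\le Y+2$, define
$$f(x,y)=\kappa(y)+\chi(y)\big(u(x,y)-x/X-2H\big).$$
Extend $f$ by $f(x+X,y)=f(x,y)$ and $f(x,y+2Y+4)=-f(x,y)$.

This extension is $C^{p+1}$. At integer $x$, all derivatives of $u$ of order at most $p+1$ that involve $x$ vanish. Also $u_X-1=u_0$, so $f(X,y)=f(0,y)$. For $|y|\ge Y+1$ we have $f=\nu(|y|-Y-2)$, and the extension is affine across the horizontal edges.

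**Lemma B.4.** *In the defining rectangle, $\|\nabla f\|\ge\nu/2$ except at points covered by Lemma B.3(3).*

*Proof.* Suppose $|y|\ge Y$. There $u$ is independent of $y$ and at most $H+1$, so the factor multiplying $\chi$ is nonpositive. Hence $\operatorname{sign}(y)\,\partial_yf\ge\nu$.

For $|y|\le Y$ we have
$$\partial_xf=\partial_xu-1/X,\qquad\partial_yf=\partial_yu+\kappa'.$$
In case 1 of Lemma B.3, this gives $\partial_xf\le-1/X$. In case 2, inequality (4) gives $|\partial_yf|\ge2-\nu\ge1$.

In the reset step, $u=1+\sigma(x-t)H(1-\beta(y))$. If $|y|\le1$, then $\partial_xf=-1/X$. If $|y|\ge1$, then $\operatorname{sign}(y)\,\partial_yf\ge\nu$.

In a slide, let $\omega$ be the velocity of the groove containing the point, or zero if there is none. Then $|\omega|\le\bar\sigma Y$ and $\partial_xu+\omega\,\partial_yu=0$. Therefore
$$\partial_xf+\omega\,\partial_yf=-1/X+\omega\kappa'\le-1/(2X).$$
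Since $\sqrt{1+\omega^2}\le2\bar\sigma Y$, we obtain $\|\nabla f\|\ge\nu/2$. □

**Lemma B.5.** *The gradient of $f$ is computable exactly in polynomial time at rational points.*

*Proof.* Reduce the point to the defining rectangle, and recover the round and step from $\lfloor x\rfloor$. For $|y|\ge Y$, the function $u$ is explicit. For $|y|\le Y$, only the derivatives of $u$ are needed.

Outside slides, the digits of the integer nearest to $y/8$ identify the only possible groove. We test whether its state is live. Binary search over $\Omega$ finds its preimage under $\pi_r$, if any, and so decides whether the groove is new. During a slide, the center is increasing in $z\in\Omega$, and binary search again finds the groove.

The derivative $\partial_yu$ involves at most one entry from each of two ledgers. In a slide, $\partial_xu=-\omega\,\partial_yu$. In other steps, $\partial_xu=\sigma'(x-t)(u_{t+1}-u_t)$. For updates and loads, this difference involves only the at most $2m$ changed entries. In all remaining steps, it involves only ledgers with at most $m$ nonzero entries. Everything else is rational arithmetic with polynomials of fixed degree. □

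*Proof of Theorem 4.2.* Define
$$F(x_1,\dots,x_d)=f\big(Xx_1,(2Y+4)x_d\big).$$
This function is antiperiodic and $C^{p+1}$, and Lemma B.5 supplies its gradient evaluator. By the chain rule, its derivatives of orders $0,\dots,p+1$ are bounded by $Q=(HKPXY)^C$, for a constant $C$ depending only on $d,p$. Both $Q$ and $\epsilon=\nu/4$ have polynomial bit length, so the promise holds.

The rescaling does not decrease gradient norms. By Lemma B.4, every $\epsilon$-stationary point, once reduced to the defining rectangle, lies within vertical distance two of a center $y_{(a,b)}$ for which $a$ yields a solution. Rounding $y/8$ recovers $a$, and the strategy then outputs that solution. Lemma B.1 gives hardness for PLS, PPA and PPP. □
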